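# Convergence of Sparse Expert Synchronization: A Short Proof and a Necessary Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse Expert Synchronization (SPES) trains a mixture-of-experts model by averaging shared parameters across nodes and taking each expert from a single owner. Zhang et al. (2026) state a nonconvex convergence theorem for it. We give a three-step proof of a sharper form of this theorem, with one application of the descent inequality covering both local training and expert merging. The statement needs a correction: under its literal assumptions it is false once there are 13 experts. Our bound holds under those assumptions for any number of nodes and experts. It yields the original inequality, with the original coefficients, when the constants bound totals over nodes and experts. Four explicit examples show that each correction is necessary.

## 1. Introduction

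In SPES (Zhang et al., 2026), each of $N$ nodes takes $H$ local steps of size $\eta$ on the shared parameters and on its own subset of $M$ experts. The nodes then synchronize. During an initial warm-up, similar experts are also merged. Theorem 1 of that paper bounds the average squared gradient norm along this process.

The only proof we know is the original one. It splits the gradient error of a round into conditional bias and variance, estimates these on the shared and expert blocks, and adds a separate smoothness argument for merging. It leaves three points unresolved.

- Its displayed inequalities give the noise a coefficient $6/H$, while the theorem claims the smaller $6\eta L$.
- Bounds assumed for one node or one expert are applied to the whole parameter vector.
- A squared-gradient term produced by merging is dropped.

We treat a whole round, merging included, as one inexact gradient step. Sampling noise is set aside, and every other error is bounded by the triangle inequality. Our contributions are the following.

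**(i) A short proof.** Theorem 1 handles SPES with and without merging at once. It needs no conditional mean of a round, no separate drift estimates for the two kinds of block, and no separate merging argument. It also relaxes $\eta HL\le 1/4$ to $\eta HL<1$.

**(ii) Recovery of the original bounds.** Corollary 2 derives both original displays, with their coefficients, under explicit conditions.

**(iii) Necessity of the corrections.** The literal statement cannot be proved. Section 4 gives counterexamples, which also show that our additional factors have the right order.

## 2. Related Work

**Local SGD.** Controlling local drift by a second-moment bound is standard (Stich, 2019; Yu et al., 2019). So is analyzing a round as one step after removing its martingale noise (Karimireddy et al., 2020; Wang et al., 2020). We use both ideas.

**Biased Gradients.** Our descent step adapts Lemma 2 of Ajalloeian and Stich (2020), the closest earlier argument. Their bias is a function of the current iterate, while ours is correlated with the noise, which costs one use of Young's inequality. Our first counterexample realizes their error-floor construction within SPES.

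**Partial Updates.** Mohtashami et al. (2022) analyze SGD with masked gradients. Dabaja and El-Azouzi (2026) write blockwise aggregation as a linear map, as we do, and prove convergence under a gradient-alignment assumption. Pillutla et al. (2022) study shared and personal blocks, where a personal block enters only its owner's loss. In SPES, every expert enters every loss.

These tools are not new. We contribute the short reduction, the corrected statement and the counterexamples. No result of the papers above is assumed below.

## 3. Theoretical Analysis of SPES

### 3.1 Problem Setup and Notation

Write $\theta=(\psi,\Phi)$, with shared block $\psi$ and experts $\Phi=(\phi_1,\dots,\phi_M)$. Expert $j$ belongs to node $o(j)$. The objective is $F=\frac1N\sum_i f_i$. The initial point is deterministic, and we may assume $D:=F(\theta^{(0)})-\inf F<\infty$. Put

$$
\gamma:=\eta H,\qquad R_T:=\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(\theta^{(t)})\|^2,\qquad \|X\|_{\rm rms}:=(\mathbb E\|X\|^2)^{1/2}.
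$$

### 3.2 SPES Update Rule

Let $U_i$ be the projection onto $\psi$ and the experts of node $i$. In round $t$,

$$
\theta_i^{(t,0)}=\theta^{(t)},\qquad \theta_i^{(t,h+1)}=\theta_i^{(t,h)}-\eta\,U_i\,g_i^{(t,h)}\qquad(0\le h<H).
$$

**Sparse synchronization.** For vectors $v_1,\dots,v_N$, define the linear map

$$
S[v_i]:=\Big(\frac1N\sum_i v_{i,\psi},\ \big(v_{o(j),\phi_j}\big)_{j=1}^M\Big).
$$

It sends a constant family to its common value. By its definition, and by convexity on the shared block,

$$
S[U_iv_i]=S[v_i],\qquad \|S[v_i]\|^2\le\sum_i\|v_i\|^2. \tag{1}
$$

The synchronized model is $\theta^{(t+1,\rm pre)}=S[\theta_i^{(t,H)}]$.

**Expert-merging warm-up.** Each expert then moves a fraction $\alpha_t\in[0,1]$ of the way to the mean of its $K$ selected peers, with $\alpha_t=0$ for $t\ge T_{\rm w}$. We write the result as $\theta^{(t+1)}=\theta^{(t+1,\rm pre)}+\Delta^{(t+1)}$.

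### 3.3 Assumptions

We use the four assumptions of Zhang et al. Let $\varepsilon_i^{(t,h)}:=g_i^{(t,h)}-\nabla f_i(\theta_i^{(t,h)})$. Samples are drawn afresh, so the noises of different nodes are independent given the past. This convention is implicit in the original variance calculation.

**Assumption 1 (Smoothness).** Every $\nabla f_i$ is $L$-Lipschitz.

**Assumption 2 (Stochastic gradients).** Given the past, $\varepsilon_i^{(t,h)}$ has mean zero. Its conditional second moment is at most $\sigma_\psi^2$ on the shared block, and at most $\sigma_\Phi^2$ on the experts of node $i$ taken together. Also, $\mathbb E\|g_i^{(t,h)}\|^2\le G^2$, where $G>0$.

**Assumption 3 (Expert-gradient heterogeneity).** For every $j$ and $\theta$, $\|\nabla_{\phi_j}(f_{o(j)}-F)(\theta)\|\le\zeta_\Phi$.

**Assumption 4 (Bounded merge displacement).** $\|\Delta^{(t+1)}\|_{\rm rms}\le\alpha_tB_{\rm w}$.

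**Totals.** Let $\bar\sigma,\bar\zeta,\bar G\ge0$ be any numbers such that, for all $t,h,\theta$,

$$
\sum_j\mathbb E\|\varepsilon^{(t,h)}_{o(j),\phi_j}\|^2\le\bar\sigma^2,\qquad
\sum_j\|\nabla_{\phi_j}(f_{o(j)}-F)(\theta)\|^2\le\bar\zeta^2,\qquad
\sum_i\mathbb E\|g_i^{(t,h)}\|^2\le\bar G^2. \tag{2}
$$

This adds no hypothesis, because Assumptions 2 and 3 always allow

$$
\bar\sigma^2=N\sigma_\Phi^2,\qquad \bar\zeta^2=M\zeta_\Phi^2,\qquad \bar G^2=NG^2. \tag{3}
$$

Integrating $\nabla F$ along a segment gives the usual consequence of Assumption 1:

$$
|F(y)-F(x)-\langle\nabla F(x),y-x\rangle|\le\tfrac L2\|y-x\|^2. \tag{4}
$$

The iterates have finite second moments, so all expectations below are finite.

### 3.4 Main Convergence Result

**Theorem 1 (Convergence of SPES).** *Under Assumptions 1–4, let $\gamma L<1$ and set*

$$
V:=\frac{\eta L}{1-\gamma L}\Big(\frac{\sigma_\psi^2}{N}+\bar\sigma^2\Big),\qquad b:=\bar\zeta+\tfrac12L\eta(H-1)\bar G.
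$$

*Then, for every $T\ge1$,*

$$
R_T\le\frac{2D}{\gamma T}+V+\frac1T\sum_{t=0}^{T-1}\Big(b+\frac{\alpha_tB_{\rm w}}{\gamma}\Big)^2. \tag{5}
$$

The original theorem assumes $\gamma L\le1/4$ and is stated in terms of

$$
P_T:=\frac{4D}{\gamma T}+6\eta L\Big(\frac{\sigma_\psi^2}{N}+\sigma_\Phi^2\Big)+12L^2\eta^2H^2G^2+12\zeta_\Phi^2,
\qquad
W_T:=\frac{LB_{\rm w}^2}{\gamma T}\sum_{t<T_{\rm w}}\alpha_t^2.
$$

Without merging, it claims $R_T\le P_T$. With merging, it claims a bound proportional to $P_T+W_T$, and hence a bound independent of $T$. The proportionality factor is not specified.

**Corollary 2 (The original bounds).** *Under Assumptions 1–4, let $\gamma L\le1/4$. Suppose that $\bar\sigma^2\le4\sigma_\Phi^2$, $\bar\zeta^2\le\lambda\zeta_\Phi^2$ and $\bar G^2\le\mu G^2$, where $\lambda,\mu\ge0$ and $\lambda+\mu/4\le12$. Then:*

*(a) Without merging, $R_T\le P_T$ for every $T\ge1$.*

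*(b) With merging, $R_T\le2P_T+\frac{2}{\gamma L}W_T$ for every $T\ge1$.*

*(c) With merging, $R_T\le P_T+W_T$ whenever $T\ge B_{\rm w}\sum_t\alpha_t\,/\,(6L^2\eta^3H^2G)$.*

**Discussion.** The conditions on the totals hold in each of the following cases.

| Meaning of the constants | Range | $(\lambda,\mu)$ |
|---|---|---|
| $\sigma_\Phi,\zeta_\Phi,G$ bound the totals in (2) | all $N,M$ | $(1,1)$ |
| $\sigma_\Phi,\zeta_\Phi$ bound totals, and $G$ is per node | $N\le44$, all $M$ | $(1,N)$ |
| Assumptions 1–4 read literally | $N\le4$, $M\le11$ | $(M,N)$ |

The second row is how the original proof uses the constants, and it includes every node count in the original experiments. Under the literal assumptions with arbitrary $N$ and $M$, the first row proves the original bounds after the substitutions (3).

### 3.5 Proof of Theorem 1

Fix $t$ and omit it from the local indices. Write $\theta=\theta^{(t)}$ and $a=\nabla F(\theta)$. By (1), the whole round is

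$$
\theta^{(t+1)}=\theta-\gamma(u+n),\qquad
u:=\frac1H\sum_{h<H}S[\nabla f_i(\theta_i^h)]-\frac{\Delta^{(t+1)}}\gamma,\qquad
n:=\frac1H\sum_{h<H}S[\varepsilon_i^h].
$$

**1) Noise.** The $\varepsilon_i^h$ are centered given the past and conditionally independent across nodes. On each block they are therefore orthogonal in expectation to one another and to $a$. Hence

$$
\mathbb E\langle a,n\rangle=0,\qquad \mathbb E\|n\|^2\le\frac1H\Big(\frac{\sigma_\psi^2}{N}+\bar\sigma^2\Big).
$$

**2) All other errors.** We have

$$
u-a=\big(S[\nabla f_i(\theta)]-a\big)+\frac1H\sum_{h<H}S\big[\nabla f_i(\theta_i^h)-\nabla f_i(\theta)\big]-\frac{\Delta^{(t+1)}}\gamma.
$$

The first term has zero shared block, so its norm is at most $\bar\zeta$. The stacked vector $(\theta_i^h-\theta)_i$ is a sum of $h$ increments, each of rms norm at most $\eta\bar G$. By (1) and Assumption 1, summand $h$ thus has rms norm at most $L\eta h\bar G$. The triangle inequality gives

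$$
\|u-a\|_{\rm rms}\le b+\alpha_tB_{\rm w}/\gamma.
$$

**3) Descent.** Let $q=\gamma L<1$. Young's inequality gives $q\|u+n\|^2\le\|u\|^2+\frac q{1-q}\|n\|^2$. By (4),

$$
\begin{aligned}
\frac2\gamma\big(F(\theta^{(t+1)})-F(\theta)\big)
&\le-2\langle a,u+n\rangle+q\|u+n\|^2\\
&\le-\|a\|^2+\|u-a\|^2-2\langle a,n\rangle+\frac q{1-q}\|n\|^2.
\end{aligned}
$$

Take expectations and use steps 1 and 2, noting that $q/H=\eta L$:

$$
\mathbb E\|a\|^2\le\frac2\gamma\,\mathbb E\big[F(\theta^{(t)})-F(\theta^{(t+1)})\big]+V+\Big(b+\frac{\alpha_tB_{\rm w}}\gamma\Big)^2. \tag{6}
$$

Averaging over $t<T$ telescopes the first term and proves (5). ∎

### 3.6 Proof of Corollary 2

Since $(1-\gamma L)^{-1}\le4/3$, we have $V\le6\eta L(\sigma_\psi^2/N+\sigma_\Phi^2)$. By Cauchy–Schwarz,

$$
b^2\le(\lambda+\mu/4)\big(\zeta_\Phi^2+L^2\eta^2(H-1)^2G^2\big).
$$

Using $(H-1)^2\le H^2-H$, we obtain

$$
\frac{2D}{\gamma T}+V+b^2\le P_T-12L^2\eta^2HG^2. \tag{7}
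$$

Together with (5), this gives (a). It also gives (b), by $(x+y)^2\le2x^2+2y^2$.

For (c), omit $\Delta^{(t+1)}$ from $u$. Then (6) holds with $\theta^{(t+1,\rm pre)}$ in place of $\theta^{(t+1)}$, and with last term $b^2$. Jensen's inequality and Assumption 2 give $\|\nabla F(\theta^{(t+1)})\|_{\rm rms}\le G$. Applying (4) at $x=\theta^{(t+1)}$ therefore yields

$$
\mathbb E\big[F(\theta^{(t+1)})-F(\theta^{(t+1,\rm pre)})\big]\le G\alpha_tB_{\rm w}+\tfrac L2\alpha_t^2B_{\rm w}^2.
$$

Telescoping now gives

$$
R_T\le\frac{2D}{\gamma T}+V+b^2+W_T+\frac{2GB_{\rm w}}{\gamma T}\sum_t\alpha_t.
$$

For the stated $T$, the last term is at most $12L^2\eta^2HG^2$, and (7) finishes the proof. ∎

## 4. Counterexamples

The proofs above do not depend on this section. It shows why the statement had to change.

### 4.1 Setup

All examples have $L=1$, $N\ge2$ and scalar experts. Unless stated otherwise, gradients are exact and there is no merging. When $M=N$, we take $o(j)=j$. Let $v_i\in\mathbb R^M$ have entry $1$ at the experts of node $i$ and $-1/(N-1)$ elsewhere, so that $\sum_iv_i=0$.

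### 4.2 Main Results

**Heterogeneity Needs the Factor $M$.** Take $f_i=\frac12\|\theta\|^2+\langle v_i,\Phi\rangle$, and start at $\psi=0$, $\phi_j=-1$. Every masked gradient vanishes, so the iterates never move. The assumptions hold with $\zeta_\Phi=1$ and $G^2=4M$. We get

$$
R_T=M,\qquad \lim_{T\to\infty}P_T=12+48M\gamma^2.
$$

Thus $R_T\le P_T$ fails for every $M\ge13$ when $\gamma$ is small and $T$ is large. With (3), the right side of (5) tends to exactly $M$ as $T\to\infty$ and then $\gamma\to0$.

**Expert Noise Needs the Factor $N$.** Take $M=N$, $H=1$, $f_i=\frac12\|\theta\|^2$ and $\theta^{(0)}=0$. Add independent uniform signs to the expert coordinates of each gradient. Then $\mathbb E\phi_j^2$ follows the recursion $z\mapsto(1-\eta)^2z+\eta^2$ and increases to $\eta/(2-\eta)\le1$. The assumptions hold with $\sigma_\psi=\zeta_\Phi=0$, $\sigma_\Phi=1$ and $G^2=2N$. Hence

$$
\lim_{T\to\infty}R_T=\frac{N\eta}{2-\eta},\qquad P_T=6\eta+24N\eta^2.
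$$

The original bound fails for $N\ge13$ and small $\eta$, even with identically distributed data.

**Drift Needs the Factor $N$.** Take $M=N$ and $\psi\in\mathbb R^N$. Let $p$ be the even function with $p(0)=0$ and $p'(z)=\max\{0,\min\{z,2-z\}\}$ for $z\ge0$. It is bounded and 1-smooth, and equals $z^2/2$ on $[-1,1]$. Fix $H\ge2$ and $\kappa\ge0$, and set

$$
F=\sum_j\Big(\tfrac14(\psi_j+\phi_j)^2-\tfrac12p(\psi_j-\phi_j)\Big),\qquad f_i=F+\langle v_i,\psi-\kappa\eta\,\Phi\rangle.
$$

The orthonormal coordinates $(\psi_j\pm\phi_j)/\sqrt2$ show that $F$ is 1-smooth. It is bounded below and equals $\langle\psi,\Phi\rangle$ near the origin. We find a fixed point of the round in that region.

Put $x=\psi_j-\kappa\eta$ and $w=\phi_j+1$. A step of node $j$ maps $(x,w)$ to $(x-\eta w,\,w-\eta x)$. Its $H$ steps give $(cx-sw,\,cw-sx)$, where $c\pm s=(1\pm\eta)^H$. Each other node changes $\psi_j$ by $-\gamma(w-\frac N{N-1})$. The round therefore fixes the point given, for every $j$, by

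$$
w=\frac{N\gamma}{(N-1)\gamma+s-(c-1)^2/s},\qquad x=\frac{c-1}{s}\,w.
$$

As $\eta\to0$, we have $s\sim\eta H$ and $c-1\sim\eta^2H(H-1)/2$. Hence $w\to1$ and $x\sim\eta(H-1)/2$. All local iterates tend to the origin, which justifies using the bilinear form of $F$. We may take $G^2=\frac N{N-1}+o(1)$. Since $\nabla_\Phi F=\psi$,

$$
R_T\ge(1+o(1))\,N\eta^2\Big(\kappa+\frac{H-1}2\Big)^2.
$$

For $\kappa=0$, this matches our term $b^2$, with $\bar G^2=NG^2$, up to a factor tending to $(N-1)/N$.

Now let $\kappa=2H/(N-1)$, and give $\zeta_\Phi^2$ the total value $N\kappa^2\eta^2$. Letting $T\to\infty$ and then $\eta\to0$, our lower bound on $R_T/P_T$ tends to

$$
\frac{(\kappa+(H-1)/2)^2}{12\,(\kappa^2+H^2/(N-1))},
$$

which tends to $(N+3)/48$ as $H\to\infty$. So under the second reading in the table, the original bound holds for $N\le44$ and fails for every $N\ge46$.

**Merging Needs the Factor $1/(\gamma L)$.** Take $N=M=2$, $H=K=1$, $T_{\rm w}=T$, and

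$$
f_i=\tfrac12\big(\psi^2+(\phi_1-1)^2+(\phi_2+1)^2\big),\qquad \theta^{(0)}=(0,\tfrac12,-\tfrac12),\qquad \alpha_t=\frac{\eta}{2+2\eta}\quad(t<T_{\rm w}).
$$

The local step moves the experts to $\pm(1+\eta)/2$, and merging returns them to $\pm1/2$. After the warm-up, the gradient norm only decreases. We may take $\alpha_t^2B_{\rm w}^2=\eta^2/2$ and $G=1$, which also bounds the total in (2). Then

$$
R_T=\tfrac12,\qquad P_T=\frac1{\eta T}+12\eta^2,\qquad W_T=\frac\eta2.
$$

As $T\to\infty$, the ratio $R_T/(P_T+W_T)$ tends to $1/(\eta+24\eta^2)$. No absolute proportionality factor therefore works for all horizons, and Corollary 2(c) needs a condition on $T$. The last term of (5) equals $R_T$ exactly in this example.

## 5. Conclusion

Treating a round of SPES as one inexact gradient step reduces its analysis to orthogonality of the noise, a triangle inequality and one descent estimate. The resulting bound implies the original one when the constants bound totals. Under the literal assumptions, it supplies missing factors that cannot be removed.

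**Limitations and Future Work.** Like the original theorem, ours concerns local SGD with bounded second moments and does not cover AdamW. It bounds the cost of merging without explaining its observed benefit. We have not determined every small pair $(N,M)$ for which the original coefficients remain valid. In particular, $N=45$ is undecided under the second reading.

## Impact Statement

This paper concerns the guarantee for an existing algorithm. Its counterexamples do not bear on the experimental results reported for SPES.
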